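\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\X{\mathcal{X}}
\def\bin{\mathrm{bin}}

\title{Finite-Sample Cover--Hart Inequalities\\ for Nearest Neighbor Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the limit of infinite data, the 1-nearest neighbor classifier errs at most twice as often as any other. We ask whether it is similarly competitive with $k$-nearest neighbor at each fixed sample size, with no assumption on the labels. For regular input distributions of dimension $d\le 2$, its risk is always within a constant factor of the risk for the best $k$. For homogeneous Poisson data on the line or in the plane, and odd $k\ge3$, the best such factor is exactly two. In dimension $d\ge3$ the worst-case ratio has order $k^{1/2-1/d}$, and it is attained with noiseless labels. We also determine the largest gain available to any monotone voting rule, weighted or adaptive; in the plane it has order $\sqrt{\log k}$. Along the way, we characterize the finite-sample risk of 1-nearest neighbor, up to constants, by a penalized form of the effective boundary of Chaudhuri and Dasgupta.
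\end{abstract}

\section{Introduction}

We consider binary classification on a metric space $(\X,\rho)$. An instance $X$ is drawn from a distribution $\mu$, and its label $Y\in\{0,1\}$ equals $1$ with conditional probability $\eta(X)$. A classifier $h:\X\to\{0,1\}$ has risk $R(h)=\Pr(h(X)\ne Y)$, and the smallest possible risk is denoted $R^*$. The {\it $k$-NN classifier} labels a query by a majority vote of the $k$ closest among $n$ independent training examples. We write $R_{n,k}$ for its risk, averaged over the training data.

How much is gained by taking a vote, rather than copying the single nearest label? The classical answer is due to Cover and Hart~\cite{CH67}: $\lim_n R_{n,1}\le 2R^*$, so voting can at best halve the error. But this describes only the limit. When the labels have little or no noise, most of the error is caused by the finiteness of the sample, and the theorem is silent about that part. The corresponding finite-sample statement would be
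\begin{equation}
R_{n,1}\ \le\ 2R_{n,k}\qquad\mbox{for every $n$, $k$ and $\eta$.}
\label{eq:question}
\end{equation}
This paper asks when (\ref{eq:question}) is true, with the factor two or with any constant in its place.

\subsection{Previous work on the value of voting}

The asymptotic inequality was extended to all distributions on Euclidean space by Stone~\cite{S77} and Devroye~\cite{D81}. Pestov~\cite{P25} has recently identified the complete separable metric spaces in which it holds for all distributions. Finite-sample versions have the form $R_{n,1}\le 2R^*+\epsilon_n$, where the remainder depends on a Lipschitz or H\"older constant of $\eta$ \cite{KP95,GKK14}. Different values of $k$, and different weightings of the neighbors, have been compared through asymptotic expansions of the risk \cite{SV98,HPS08,S12}. These expansions are for a fixed problem with smooth class densities, and do not apply when $\eta$ jumps from $0$ to $1$ across a boundary.

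Chaudhuri and Dasgupta~\cite{CD14} gave bounds that need no smoothness. They control the error of $k$-NN by the mass of an {\it effective boundary}. For noiseless labels, this consists of the points whose surrounding ball of mass about $k/n$ contains both classes. The set grows with $k$, so their bound is best at $k=1$, which they relate to the admissibility of 1-NN shown in \cite{CH67}. Their lower bound involves a different set, and the two are compared only for smooth $\eta$. Our starting point was to ask whether the error itself, and not only the bound, favors $k=1$.

In stochastic geometry, noiseless 1-NN is known as Poisson--Voronoi approximation. For a fixed set of finite perimeter, its error is asymptotic to a constant times the perimeter times $n^{-1/d}$ \cite{HR09,RSZ12}. We know of no earlier result, in either literature, that bounds the ratio $R_{n,1}/R_{n,k}$ uniformly over $\eta$ and $n$.

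\subsection{Three examples}

Suppose first that $\eta$ is a small constant $\epsilon$. Then $R_{n,1}=2\epsilon(1-\epsilon)$, while $R_{n,3}=\epsilon+O(\epsilon^2)$. So the factor in (\ref{eq:question}) cannot be less than two.

Next, take uniform data in dimension $d$, split into two noiseless classes by a hyperplane. The following heuristic will be made precise later. The 1-NN classifier errs in a band of width about $n^{-1/d}$ around the hyperplane. The $k$-NN classifier looks out to the larger radius $r\approx(k/n)^{1/d}$. At distance $t$ from the hyperplane, the correct class has an expected lead of about $kt/r$ votes, with fluctuations of size $\sqrt k$. Its band of errors therefore has width about
$$ r/\sqrt k\ \approx\ n^{-1/d}\,k^{1/d-1/2}. $$
Voting hurts when $d=1$, has no effect on the order when $d=2$, and helps when $d\ge3$. What it averages out here is the randomness in the positions of the training points.

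Finally, some assumption on $\mu$ is needed, even in the plane. Put mass $1/3$ at each of the points $(\pm10,0)$, spread mass $1/6$ uniformly on each of the segments $\{\pm\epsilon\}\times[0,1]$, and label by the sign of the first coordinate. With $k=\lceil0.6n\rceil$, every vote is decided by the nearer atom, except with probability exponentially small in $n$, whatever the value of $\epsilon\in(0,1)$. But as $\epsilon\to0$ the 1-NN classifier cannot tell the segments apart, and its risk approaches about $1/6$.

\subsection{Results of this paper}

We assume that $\mu$ is regular of dimension $d$, as is the case for a density bounded above and below on a convex body in $\R^d$. The function $\eta$ is arbitrary.
\begin{itemize}
\item We show that, up to constants, the risk of 1-NN is the smallest value, over all classifiers, of risk plus effective boundary mass (Theorem~\ref{thm:general}).
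\item We deduce that $R_{n,1}\le CR_{n,k}$ when $d\le2$. For convex bodies and tori of higher dimension, the ratio is at most $Ck^{1/2-1/d}$ (Theorem~\ref{thm:ratio}).
\item We extend the comparison to all monotone voting rules on $k$ neighbors. The gain is at most of order $(\sum_{j\le k}j^{-2/d})^{1/2}$ (Theorem~\ref{thm:monotone}).
\item We show that these orders are attained. In particular, for uniform data on a torus of dimension $d\ge3$, the choice $k=1$ is polynomially suboptimal for every noiseless problem with a smooth boundary (Theorem~\ref{thm:smooth}).
\item We prove (\ref{eq:question}), with the exact factor two and for all odd $k$, for Poisson data on the line and in the plane (Theorem~\ref{thm:two}).
\end{itemize}
Like the theorem of Cover and Hart, these results concern the total risk and not the excess over $R^*$.

\section{Definitions and results}

Let $(\X,\rho)$ be a separable metric space of finite diameter $D$, let $\mu$ be a Borel probability measure on it, and let $\eta:\X\to[0,1]$ be Borel. A tied vote is resolved in favor of label $1$. Proofs are deferred to the appendix.

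\subsection{Definitions}

\paragraph{Regular spaces.} Write $B(x,r)$ and $B^o(x,r)$ for closed and open balls. For $d\ge1$, we call $(\X,\rho,\mu)$ {\it $d$-regular} if closed balls are connected and there are constants $0<a\le b$ such that for all $x$,
\begin{align*}
\mu(B(x,r))&\ge ar^d &&\mbox{for } 0\le r\le D,\\
\mu(B(x,r')\setminus B^o(x,r))&\le b(r'^d-r^d) &&\mbox{for } 0\le r\le r'.
\end{align*}
Distance ties then have probability zero. For $0<p\le1$, let $B_p(x)$ be the smallest closed ball of mass $p$ centered at $x$. Its radius $r_p(x)$ satisfies
\begin{equation}
(p/b)^{1/d}\ \le\ r_p(x)\ \le\ (p/a)^{1/d}.
\label{eq:radius}
\end{equation}
We write $\eta(B)$ for the $\mu$-average of $\eta$ over a ball $B$.

\paragraph{Flat spaces.} We call the space {\it flat} if $\X$ is a convex body in a $d$-dimensional normed space, or the torus $\mathbb T^d=\R^d/\mathbb Z^d$ with its Euclidean metric, and $\mu$ has a density bounded away from zero and infinity. Flat spaces are $d$-regular. (For a convex body, the lower bound follows by shrinking $\X$ towards $x$ by the factor $r/D$.) So are closed connected Riemannian manifolds with such densities.

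Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $(\X,\rho,\mu)$ and may change from line to line. They do not depend on $\eta$, $n$ or $k$.

\paragraph{The penalized effective boundary.} For a measurable classifier $h$, define
$$ \partial_ph=\big\{x\in\X\ \big|\ h\ne h(x)\mbox{ on a subset of $B_p(x)$ of positive mass}\big\}. $$
This is the effective boundary of \cite{CD14} for the noiseless problem with labels $h$. We allow $h$ to differ from the true labels, at the price of its risk:
$$ J(p)=\inf_h\big\{R(h)+\mu(\partial_ph)\big\}. $$
The function $J$ is nondecreasing. Similar functionals, with balls of fixed radius, arise in adversarial classification \cite{BGM23}.

\subsection{A two-sided bound on the risk}

\begin{Thm}
In a $d$-regular space, for every $\eta$ and all $1\le k\le n$,
$$ c\,J\!\left(\frac{k^{1-d/2}}{n}\right)\ \le\ R_{n,k}\ \le\ C\,J\!\left(\frac kn\right). $$
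In particular, $R_{n,1}$ is within constant factors of $J(1/n)$.
\label{thm:general}
\end{Thm}

The upper bound is a version of the noiseless bound of \cite{CD14} that tolerates label errors. The lower bound is its converse. Together they give a rate of exchange between votes and data: up to a constant factor in the risk, $k$-NN with $n$ examples is never better than 1-NN with $\lceil nk^{d/2-1}\rceil$ examples. At equal sample sizes we obtain the following.

\begin{Thm}
For every $\eta$ and all $1\le k\le n$:
\begin{enumerate}
\item[(a)] In a $d$-regular space with $d\le2$, we have $R_{n,1}\le C R_{n,k}$.
\item[(b)] In a flat space with $d\ge2$, we have $R_{n,1}\le Ck^{1/2-1/d}R_{n,k}$.
\end{enumerate}
\label{thm:ratio}
\end{Thm}

\subsection{Monotone votes}

Could a cleverer vote do better? Consider a function $\phi:\{0,1\}^k\to[0,1]$ that reads the labels of the $k$ nearest neighbors, closest first, and returns the probability of predicting $1$. Let $R_{n,\phi}$ be the expected risk of this rule. We call $\phi$ {\it monotone} if
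$$ y_1+\cdots+y_j\le y_1'+\cdots+y_j'\ \mbox{ for all $j\le k$}\qquad\mbox{implies}\qquad\phi(y)\le\phi(y'). $$
In words, changing a label to $1$, or moving a $1$ closer to the query, never makes the prediction $1$ less likely.

Summation by parts shows that every weighted majority with weights $w_1\ge\cdots\ge w_k\ge0$ is monotone. So are adaptive rules of the kind studied in \cite{BDFM19}: stop at the first $j\le k$ at which one label leads by more than a threshold depending on $j$, and predict that label, tossing a coin if there is no such $j$.

Define
$$ G_d(k)=\Big(\sum_{j=1}^kj^{-2/d}\Big)^{1/2}. $$
This has order $1$ for $d<2$, order $\sqrt{\log 2k}$ for $d=2$, and order $k^{1/2-1/d}$ for $d>2$.

\begin{Thm}
In a $d$-regular space, for every $\eta$, all $1\le k\le n/2$, and every monotone $\phi$ on $k$ neighbors,
$$ R_{n,\phi}\ \ge\ c\,J\!\left(\frac1{n\,G_d(k)^d}\right). $$
If the space is flat, then $R_{n,1}\le C\,G_d(k)\,R_{n,\phi}$. The constants do not depend on $\phi$.
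\label{thm:monotone}
\end{Thm}

The bound applies even if $\phi$ is chosen with full knowledge of $\mu$ and $\eta$.

\subsection{Smooth boundaries}

The factors in Theorems~\ref{thm:ratio} and \ref{thm:monotone} cannot be improved.

\begin{Thm}
Let $\mu$ be uniform on $\mathbb T^d$ with $d\ge2$, and let $\eta$ be the indicator of a domain with nonempty $C^2$ boundary. Put $\kappa=0$ if the domain is the slab $\{0<x_1<1/2\}$, and $\kappa=1$ otherwise. With constants that may depend on the domain, $R_{n,1}\ge cn^{-1/d}$, and for all $k\le cn$:
\begin{enumerate}
\item[(a)] $R_{n,k}\le C\big(n^{-1/d}k^{1/d-1/2}+\kappa\,(k/n)^{2/d}\big)$.
\item[(b)] If $d=2$ and $\phi$ is the weighted majority of $k$ neighbors with $w_j=j^{-1/2}$, then $R_{n,\phi}\le C\big((n\log 2k)^{-1/2}+\kappa\,k/n\big)$.
\end{enumerate}
\label{thm:smooth}
\end{Thm}

Taking the slab, we find that on the uniform torus, for $d\ge2$ and $k\le cn$,
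$$ \sup_\eta\frac{R_{n,1}}{R_{n,k}}\asymp k^{1/2-1/d}
\qquad\mbox{and}\qquad
\sup_{\phi\ \mathrm{monotone}}\ \sup_\eta\frac{R_{n,1}}{R_{n,\phi}}\asymp G_d(k). $$
For a curved boundary, the choice $k\approx n^{2/(d+2)}$ gives risk $O(n^{-2/(d+2)})$, which beats the 1-NN rate as soon as $d\ge3$. In the plane, no choice of $k$ improves on the order $n^{-1/2}$ of 1-NN, but the weighted vote with $k\approx n^{1/3}$ achieves $O((n\log n)^{-1/2})$.

\subsection{The factor of two}

To find the exact constant we remove edge effects. Let the training instances form a homogeneous Poisson process of intensity $\lambda$ on Euclidean $\R^d$, labeled independently according to a Borel function $\eta:\R^d\to[0,1]$. Let $e_k(x)$ be the probability that $k$-NN mispredicts a fresh label drawn at $x$.

\begin{Thm}
Let $d\in\{1,2\}$. For every $\lambda>0$, every odd $k$ and every $\eta$,
$$ \int e_1(x)\,dx\ \le\ 2\int e_k(x)\,dx. $$
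The integrals may be taken over $\R^d$, or over a period cell if $\eta$ is periodic. For each odd $k\ge3$ the factor $2$ is the best possible, even among $\eta$ with values in $\{0,1\}$.
\label{thm:two}
\end{Thm}

The planar case uses a coincidence: in two dimensions, the displacement from a query to its nearest neighbor is exactly Gaussian. We show that the probability that $k$-NN predicts $1$ varies no faster than a Gaussian distribution function of a matching scale, for every odd $k$ and every $\eta$. Gaussian isoperimetry then gives the inequality.

For samples of fixed size we get the same factor up to lower-order terms.

\begin{Cor}
Let $\mu$ be uniform on $\mathbb T^2$. For every $\eta$, every $n\ge2$ and every odd $k\le n$,
$$ R_{n,1}\ \le\ \left(2+\frac{C}{\sqrt n}+\frac{Ck\log n}{n}\right)R_{n,k}. $$
\label{cor:iid}
\end{Cor}

We do not know whether the two extra terms can be removed.

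\section*{Appendix: Analysis}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{A.\arabic{subsection}}

\subsection{The prediction probability}

For any of our rules, let $P(x)$ be the probability, over the training data and any internal randomness, of predicting $1$ at $x$. The expected risk is $\int e\,d\mu$, where
\begin{equation}
e(x)=\eta(x)(1-P(x))+(1-\eta(x))P(x).
\label{eq:pointwise}
\end{equation}
Each of our comparisons rests on showing that $P$ varies slowly, however rough $\eta$ may be.

As in \cite{CD14}, we condition on the $(k+1)$st nearest neighbor of the query $x$. Let $T$ be the mass of the ball around $x$ that reaches this neighbor, with $T=1$ if $k=n$. For $k<n$ its distribution is $\mathrm{Beta}(k+1,n-k)$, whatever $x$ is. In all cases,
\begin{equation}
\E T\le 2k/n,\qquad \E T^{-1}=n/k.
\label{eq:moments}
\end{equation}
Given $T$, the $k$ nearest neighbors, listed in random order, are independent draws from $\mu$ conditioned on $B_T(x)$. So for $k$-NN,
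\begin{equation}
P(x)=\E\,\beta_k\big(\eta(B_T(x))\big),\qquad\mbox{where }\ \beta_k(q)=\Pr(\bin(k,q)\ge k/2).
\label{eq:rep}
\end{equation}

We will also use a bound on thin shells. Put $L=4d3^{d-1}b/a\ge4$. For $s\ge\delta>0$,
\begin{equation}
\mu(B(x,s+2\delta))-\mu(B(x,s))\ \le\ \frac{L\delta}{2s}\,\mu(B(x,s)).
\label{eq:shell}
\end{equation}
Indeed, the left side vanishes if $s>D$, and otherwise it is at most $2\delta bd(3s)^{d-1}=(L\delta/2s)\,as^d$.

\subsection{Proof of Theorem~\ref{thm:general}}

Fix a classifier $h$. For $i=0,1$, let $S_i$ be the support of the restriction of $\mu$ to $\{h=i\}$. These closed sets cover $\X$, and $x\in S_{h(x)}$ for almost every $x$. Let $Z=S_0\cap S_1$ and $Z^r=\{x\ |\ \rho(x,Z)\le r\}$, which is empty if $Z$ is. Any connected set that meets both $S_0$ and $S_1$ meets $Z$.

\begin{Lem}
Let $0<p\le p'\le1$ and $\ell=\frac12(p/b)^{1/d}$. Then $Z^\ell\subset\partial_ph$, and $\mu(\partial_{p'}h)\le C(p'/p)\,\mu(\partial_ph)$.
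\label{lemma:growth}
\end{Lem}
\begin{proof}
If $x\in Z^\ell$, then by (\ref{eq:radius}) the ball $B_p(x)$ contains a neighborhood of a point of $Z$. Both values of $h$ have positive mass in this neighborhood, so $x\in\partial_ph$.

Let $\ell'=(p'/a)^{1/d}\ge2\ell$. For almost every $x\in\partial_{p'}h$, the connected set $B_{p'}(x)$ meets both $S_0$ and $S_1$, and hence $x\in Z^{\ell'}$. Take a maximal family of disjoint balls $B(z_i,\ell)$ with centers in $Z$. Their number $m$ satisfies $ma\ell^d\le\mu(\partial_ph)$. Every point of $Z$ is within $2\ell$ of some $z_i$, so the balls $B(z_i,2\ell')$ cover $Z^{\ell'}$. Therefore
$$ \mu(\partial_{p'}h)\le mb(2\ell')^d\le4^d(b/a)^2(p'/p)\,\mu(\partial_ph). \qedhere $$
\end{proof}

\subsubsection*{The upper bound}

Let $(X',Y')$ be a randomly chosen one of the $k$ nearest neighbors of the query $X$. For each $x'$ and $t$, the set $\{x\ |\ x'\in B_t(x)\}$ lies in $B(x',(t/a)^{1/d})$, so it has mass at most $(b/a)t$. Given $T$, the density of $X'$ with respect to $\mu$ is therefore at most $b/a$, and
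\begin{equation}
\Pr(Y'\ne h(X'))\le(b/a)R(h).
\label{eq:neighbor-noise}
\end{equation}
By Lemma~\ref{lemma:growth} and (\ref{eq:moments}),
$$ \Pr(h(X')\ne h(X))\le\E\,\mu(\partial_Th)\le C\,\E\Big[1+\frac{nT}k\Big]\,\mu(\partial_{k/n}h)\le C\mu(\partial_{k/n}h). $$
The $k$-NN prediction differs from $h(X)$ only if at least half of the $k$ labels do. Markov's inequality now gives
$$ R_{n,k}\le R(h)+2\Pr(Y'\ne h(X))\le C\big(R(h)+\mu(\partial_{k/n}h)\big), $$
and we take the infimum over $h$.

\subsubsection*{The lower bound}

\begin{Lem}
Let $0<p\le1$ and $c_o>0$. Suppose a rule satisfies $|P(x)-P(y)|\le1/4$ whenever $\rho(x,y)\le c_op^{1/d}$. Then its expected risk is at least $cJ(p)$, where $c$ depends also on $c_o$.
\label{lemma:converse}
\end{Lem}
\begin{proof}
Let $h=1(P\ge1/2)$. By (\ref{eq:pointwise}), $R(h)\le2\int e\,d\mu$. Put $p_o=\min(1,ac_o^d)\,p$, so that $r_{p_o}(x)\le c_op^{1/d}$. If $x\in\partial_{p_o}h$, then some $y\in B_{p_o}(x)$ has $h(y)\ne h(x)$. This forces $1/4\le P(x)\le3/4$, and so $e(x)\ge1/4$. Hence $\mu(\partial_{p_o}h)\le4\int e\,d\mu$, and Lemma~\ref{lemma:growth} passes from $p_o$ to $p$.
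\end{proof}

Let $\rho(x,y)=\delta>0$ and $0<t\le1$. Since $r_t(y)\le r_t(x)+\delta$, we have $B_t(y)\subset B(x,r_t(x)+2\delta)$. The balls $B_t(x)$ and $B_t(y)$ have the same mass, so
$$ |\eta(B_t(x))-\eta(B_t(y))|\le\frac{\mu(B_t(y)\setminus B_t(x))}t\le\frac{L\delta}{2r_t(x)}\le C\delta t^{-1/d}. $$
The middle step is (\ref{eq:shell}) when $r_t(x)\ge\delta$, and is trivial otherwise. By Stirling's formula,
$$ \beta_k'(q)=k\Pr\big(\bin(k-1,q)=\lceil k/2\rceil-1\big)\le C\sqrt k. $$
From (\ref{eq:rep}), (\ref{eq:moments}) and Jensen's inequality, we get
$$ |P(x)-P(y)|\le C\sqrt k\,\delta\,(n/k)^{1/d}=C\delta p^{-1/d},\qquad\mbox{where } p=k^{1-d/2}/n\le1. $$
Lemma~\ref{lemma:converse} completes the proof.

\subsection{Proof of Theorem~\ref{thm:ratio}}

If $d\le2$, then $R_{n,1}\le CJ(1/n)\le CJ(k^{1-d/2}/n)\le CR_{n,k}$, which is part (a). Part (b) follows from Theorem~\ref{thm:general} and the next lemma, with $p=k^{1-d/2}/n$.

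\begin{Lem}
In a flat space, $R_{n,1}\le C(np)^{-1/d}J(p)$ for all $0<p\le1/n$.
\label{lemma:flat}
\end{Lem}
\begin{proof}
Fix $h$, and let $Z$ and $\ell$ be as in Lemma~\ref{lemma:growth}. Let $X'$ be the nearest neighbor of $X$. By (\ref{eq:neighbor-noise}),
$$ R_{n,1}\le CR(h)+\Pr(h(X)\ne h(X')). $$
Write $X'=X+z$ with $\|z\|=\rho(X,X')$. If $h(X)\ne h(X')$, then almost surely the segment between the two points meets $Z$. In that case one of the points $X+iz/m$, for $0\le i<m=\lceil\|z\|/\ell\rceil$, lies in $Z^\ell$. For fixed $z$, the set of such $X$ has volume at most $m\,\mathrm{vol}(Z^\ell)\le Cm\,\mu(\partial_ph)$.

Given $T$, the pair $(X,z)$ has Lebesgue density at most $C/T$, and $\|z\|\le(T/a)^{1/d}$. Integrating over $z$ and using (\ref{eq:moments}),
$$ \Pr(h(X)\ne h(X'))\le C\,\E\big[1+(T/p)^{1/d}\big]\,\mu(\partial_ph)\le C(np)^{-1/d}\mu(\partial_ph). \qedhere $$
\end{proof}

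For later use, let $\gamma=\min(\Pr(Y=0),\Pr(Y=1))$. Since $R_{1,1}=2\gamma(1-\gamma)\ge\gamma$, the case $n=1$ of the lemma shows that in a flat space,
\begin{equation}
J(p)\ge c\gamma p^{1/d}\qquad\mbox{for all } 0<p\le1.
\label{eq:floor}
\end{equation}

\subsection{Proof of Theorem~\ref{thm:monotone}}

We show that moving the query a short distance favors label $1$ by less than a certain tilt of the data distribution does, and that this tilt is too small to detect from $n$ samples. Undetectable perturbations are a familiar tool for lower bounds on fluctuations; see \cite{C19}.

Let $\nu$ be a distribution on $\R\times\{0,1\}$ whose first marginal has no atoms, and write $\nu_i(r)=\nu((-\infty,r]\times\{i\})$. The {\it label sequence} of a sample from $\nu$ is the list of its labels, in increasing order of position.

\begin{Lem}
Let $\nu,\tilde\nu$ be two such distributions. Suppose that for each $r\le r_*$ there is an $s'$ with $\tilde\nu_1(s')\ge\nu_1(r)$ and $\tilde\nu_0(s')\le\nu_0(r)$. Then samples of size $n$ from the two can be coupled so that their label sequences $y,\tilde y$ satisfy $\sum_{i\le j}y_i\le\sum_{i\le j}\tilde y_i$ whenever the $j$th point of the $\nu$-sample has position at most $r_*$.
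\label{lemma:coupling}
\end{Lem}
\begin{proof}
Let $U_1,\ldots,U_n$ be independent and uniform on $[0,1]$. If $U_i<\nu_1(\infty)$, give point $i$ label $1$ and position $\inf\{r\ |\ \nu_1(r)\ge U_i\}$. Otherwise give it label $0$ and position $\inf\{r\ |\ \nu_0(r)\ge1-U_i\}$. This is a sample from $\nu$. Up to position $r$, it has $\#\{i\ |\ U_i\le\nu_1(r)\}$ ones and $\#\{i\ |\ 1-U_i\le\nu_0(r)\}$ zeros. Build the $\tilde\nu$-sample from the same $U_i$.

Let $r\le r_*$ be the position of the $j$th $\nu$-point, and let $v=\sum_{i\le j}y_i$. The $\tilde\nu$-points up to position $s'$ form a prefix of $\tilde y$ with at least $v$ ones and at most $j-v$ zeros. If this prefix has length at most $j$, then the first $j$ entries of $\tilde y$ include at least $v$ ones. If it is longer, they include at most $j-v$ zeros, which gives the same conclusion.
\end{proof}

Write $G=G_d(k)$, $\theta=c_o/G$ and $\delta=\theta n^{-1/d}$, where $c_o\le1$ is a small constant to be chosen. Fix $x,y$ with $\rho(x,y)\le\delta$. We will show that $P(y)\le P(x)+1/4$. By symmetry, Lemma~\ref{lemma:converse} then gives the first claim of the theorem, and Lemma~\ref{lemma:flat} gives the second.

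Let $\nu$ be the law of $(\rho(y,X),Y)$ and $\nu'$ the law of $(\rho(x,X),Y)$. Write $M_i=\nu_i'$, and $M(s)=M_0(s)+M_1(s)=\mu(B(x,s))$.

\paragraph{Localization.} Let $p_*=\min(8k/n,3/4)$ and $r_*=r_{p_*}(y)$. The probability that $B(y,r_*)$ contains fewer than $k$ training points is at most $3/16$. When $p_*=8k/n$ this follows from Markov's inequality, since the ball reaching the $k$th neighbor has expected mass $k/(n+1)$. When $p_*=3/4$, Chebyshev's inequality and $k\le n/2$ give the bound $3n/(n+4)^2\le3/16$.

Put $s_*=r_*+\delta$. As $r_*\ge(bn)^{-1/d}$, inequality (\ref{eq:shell}) shows that for small $c_o$,
\begin{equation}
M(s_*)\le\mu(B(y,r_*+2\delta))\le\tfrac98p_*=\min(9k/n,\,27/32).
\label{eq:local}
\end{equation}

\paragraph{The tilt.} Let $\epsilon(s)=\min(1,L\delta/s)$ and $\omega=M((L+2)\delta)$. Define $\tilde\nu$ as follows.
\begin{itemize}
\item It spreads mass $\omega$ uniformly on $[-1,0)\times\{1\}$.
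\item At positions $s\in[0,s_*]$, its density with respect to $\nu'$ is $1+\epsilon(s)$ for label $1$ and $1-\epsilon(s)$ for label $0$.
\item Beyond $s_*$, its density with respect to $\nu'$ is the constant $1-\tau$ that makes the total mass one.
\end{itemize}
Let $A=\omega+\int_0^{s_*}\epsilon^2\,dM$. Since $M(s)\le bs^d$, the substitution $t=nM(s)$ gives
$$ nA\ \le\ C\theta^d+C\int_0^{9k}\min(1,\theta^2t^{-2/d})\,dt\ \le\ C(\theta^d+2\theta+9\theta^2G^2)\ \le\ Cc_o. $$
Here we used $t^{-2/d}\le t^{-2}$ on $(0,1]$. By Cauchy--Schwarz and (\ref{eq:local}),
$$ |\tau|\le\frac{32}5\Big(\omega+\int_0^{s_*}\epsilon\,dM\Big)\le\frac{32}5\sqrt{2A}. $$
So $\tilde\nu$ is a probability measure when $c_o$ is small. Since $|\sqrt{1+u}-1|\le|u|$ for $u\ge-1$, the squared Hellinger distance satisfies
$$ \int\big(\sqrt{d\tilde\nu}-\sqrt{d\nu'}\big)^2\le A+\tau^2\le Cc_o/n. $$
This quantity is subadditive over products, and its square root bounds total variation. For small $c_o$, samples of size $n$ from $\tilde\nu$ and $\nu'$ are therefore within total variation $1/16$.

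\paragraph{Domination.} We check the hypothesis of Lemma~\ref{lemma:coupling}. Take $r\le r_*$ and put $s=r-\delta$. By the triangle inequality, $\nu_1(r)\le M_1(s+2\delta)$ and $\nu_0(r)\ge M_0(s)$.

If $s<L\delta$, take $s'=0$. Then $\tilde\nu_1(s')=\omega\ge M_1(s+2\delta)$ and $\tilde\nu_0(s')=0$.

Otherwise, by (\ref{eq:shell}), the shell mass $u=M(s+2\delta)-M(s)$ is at most $\epsilon(s)M(s)/2$. So $u\le\epsilon(s)M_1(s)$ or $u\le\epsilon(s)M_0(s)$. Note that $\epsilon$ is nonincreasing and $s+2\delta\le s_*$. In the first case take $s'=s$, for which
$$ \tilde\nu_1(s')\ge(1+\epsilon(s))M_1(s)\ge M_1(s+2\delta),\qquad\tilde\nu_0(s')\le M_0(s). $$
In the second case take $s'=s+2\delta$, for which
$$ \tilde\nu_1(s')\ge M_1(s+2\delta),\qquad\tilde\nu_0(s')\le(1-\epsilon(s))M_0(s)+u\le M_0(s). $$

Let $\tilde P$ be the expected value of $\phi$ on the first $k$ labels of a $\tilde\nu$-sample. Lemma~\ref{lemma:coupling} and the monotonicity of $\phi$ give $P(y)\le\tilde P+3/16$. The total variation bound gives $\tilde P\le P(x)+1/16$, and we are done.

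\subsection{Proof of Theorem~\ref{thm:smooth}}

The lower bound on $R_{n,1}$ follows from Theorem~\ref{thm:general} and (\ref{eq:floor}).

Let $t(x)$ be the distance from $x$ to the boundary of the domain. Then $\mu(\{x\ |\ t(x)\le t\})\le Ct$ for all $t>0$. For $x$ off the boundary, let $v$ be the unit vector pointing from a nearest boundary point to $x$. There are constants $0<r_o<1/4$ and $K\ge0$, with $K=0$ for the slab, such that for all $r\le r_o$ and all unit vectors $u$,
\begin{equation}
\eta(x+ru)=\eta(x)\quad\mbox{whenever}\quad r\langle u,v\rangle>Kr^2-t(x).
\label{eq:graph}
\end{equation}
This is trivial if $r<t(x)$. Otherwise $x+ru$ is within $2r$ of the nearest boundary point, and in this range the boundary is a graph of height at most $Kr^2$ over its tangent plane.

Condition on the distances $r_1\le\cdots\le r_k$ from $x$ to its nearest neighbors, whose joint law does not depend on $x$. Suppose $r_k\le r_o$; for $k\le cn$ this fails with probability at most $e^{-cn}$. The directions of the neighbors are then independent and uniform. Let $\chi_j=\pm1$ according as the $j$th label is or is not $\eta(x)$. If $t(x)\ge2Kr_k^2$, then (\ref{eq:graph}) and $d\ge2$ give
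$$ \E\chi_j\ge\Pr\big(|\langle u,v\rangle|<t(x)/2r_j\big)\ge c\min(1,t(x)/r_j). $$
By Hoeffding's inequality, a majority with weights $w_j\ge0$ errs at such an $x$ with probability at most $\exp(-c\Lambda(t(x))^2)$, where
$$ \Lambda(t)=\frac1{\|w\|_2}\sum_{j\le k}w_j\min(1,t/r_j). $$
There is no error if $t(x)>r_k$. Since $\Lambda$ is nondecreasing, integration over $x$ bounds the risk by
\begin{equation}
e^{-cn}+C\,\E\Big[Kr_k^2+\int_0^{r_k}e^{-c\Lambda(t)^2}dt\Big].
\label{eq:smooth-risk}
\end{equation}
The first term is dominated by the claimed bounds. By (\ref{eq:radius}) we have $\E r_k^d\le Ck/n$, and so $\E r_k^2\le C(k/n)^{2/d}$.

For equal weights, $\Lambda(t)\ge\sqrt k\,t/r_k$ when $t\le r_k$. The integral in (\ref{eq:smooth-risk}) is then at most $Cr_k/\sqrt k$, which proves (a).

For (b), let $\sigma=\max_{j\le k}r_j/\sqrt j$. By the Chernoff bound, $\Pr(ar_j^2>sj/n)\le e^{-sj/8}$ for $s\ge2$. A union bound gives $\E\sigma\le C/\sqrt n$. Here $\|w\|_2=G=G_2(k)$. Keeping only the terms with $j\ge\sqrt k$, we find that for all $s\ge0$,
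$$ \Lambda(\sigma s)\ \ge\ \frac{\min(s,k^{1/4})}G\sum_{\sqrt k\le j\le k}\frac1j\ \ge\ cG\min(s,k^{1/4}). $$
As $r_k\le\sigma\sqrt k$, the integral in (\ref{eq:smooth-risk}) is at most $\sigma(C/G+\sqrt k\,e^{-c\sqrt k})\le C\sigma/G$. This proves (b).

\subsection{Proof of Theorem~\ref{thm:two}}

Write $k=2m-1$, and let $P$ be the prediction probability of $k$-NN. The representation (\ref{eq:rep}) continues to hold, with $B_t(x)$ now the ball of volume $t/\lambda$ and $T\sim\mathrm{Gamma}(2m)$. The function $\beta=\beta_k$ is the distribution function of $\mathrm{Beta}(m,m)$. The theorem is trivial if $\eta=0$ almost everywhere or $\eta=1$ almost everywhere. We exclude these cases, so that $0<P<1$. By rescaling space, we may choose $\lambda$ as we please.

\subsubsection*{The plane}

Take $\lambda=1/(4\pi)$. Then $B_t(x)$ has radius $2\sqrt t$. The displacement from a query to its nearest neighbor has density $(4\pi)^{-1}e^{-\|z\|^2/4}$, which is the law of $\xi'-\xi$ for independent standard Gaussian vectors $\xi,\xi'$ in $\R^2$. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and let $N,N'$ be independent standard normal variables.

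The main step is Lemma~\ref{lemma:probit}. It needs two preliminary facts.

\begin{Lem}
For all $\alpha,q\in[0,1]$, we have $\frac1\pi\sin\pi\alpha\le\alpha(1-q)+(1-\alpha)q-\frac12q(1-q)$.
\label{lemma:sine}
\end{Lem}
\begin{proof}
Both sides are unchanged under $(\alpha,q)\mapsto(1-\alpha,1-q)$, so assume $\alpha\le1/2$. The right side equals $\alpha+(\frac12-2\alpha)q+\frac12q^2$. If $\alpha\le1/4$, this is at least $\alpha$, which suffices. If $1/4\le\alpha\le1/2$, it is at least $\alpha-2(\alpha-\frac14)^2\ge\frac\alpha2+\frac18$. The left side is concave, so it lies below its tangent at $\alpha=1/3$. That tangent is $\frac\alpha2+\frac{\sqrt3}{2\pi}-\frac16<\frac\alpha2+0.11$.
\end{proof}

\begin{Lem}
Let $T\sim\mathrm{Gamma}(2m)$ and $Q\sim\mathrm{Beta}(m,m)$ be independent, and put $\Sigma=\sqrt T(1-2Q)$. For any event $\Omega$ of probability $p\in(0,1)$, we have $\E[\Sigma\,1_\Omega]\le\varphi(\Phi^{-1}(p))$.
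\label{lemma:convex}
\end{Lem}
\begin{proof}
The variables $T(1-Q)$ and $TQ$ are independent $\mathrm{Gamma}(m)$. We may realize them as $\|U+V\|^2/4$ and $\|U-V\|^2/4$, for independent standard Gaussian vectors $U,V\in\R^{2m}$. If $W$ is the cosine of the angle between $U$ and $V$, then
$$ \Sigma=HW,\qquad\mbox{where }\ H=\frac{\|U\|\,\|V\|}{\sqrt{(\|U\|^2+\|V\|^2)/2}}\le\frac{\|U\|+\|V\|}2. $$
The variable $W$ is symmetric and independent of the two lengths, and each of $\|U\|W$ and $\|V\|W$ is standard normal. Let $F(s)=\max(s-z,0)$ for some $z\in\R$. The function $s\mapsto\E F(sW)$ is convex and even, so it is nondecreasing for $s\ge0$. Hence
$$ \E F(\Sigma)\le\tfrac12\E F(\|U\|W)+\tfrac12\E F(\|V\|W)=\E F(N). $$
With $z=-\Phi^{-1}(p)$ we conclude that $\E[\Sigma\,1_\Omega]\le zp+\E F(\Sigma)\le zp+\E F(N)=\varphi(z)$.
\end{proof}

\begin{Lem}
For every $\eta$ and every odd $k$, the function $\Phi^{-1}(P)$ is $1$-Lipschitz on $\R^2$.
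\label{lemma:probit}
\end{Lem}
\begin{proof}
If functions with values in $[0,1]$ converge to $\eta$ locally in $L^1$, then by (\ref{eq:rep}) their prediction probabilities converge pointwise. So we may assume that $\eta$ is smooth.

Fix $x$. Let $q=q(t)$ be the average of $\eta$ over the disc $B_t(x)$, and let $\alpha=\alpha(t)$ be its average over the boundary circle. Thus $\alpha=(tq)'=q+tq'$. By the divergence theorem,
$$ \nabla_xq=\frac1{2\pi\sqrt t}\int_0^{2\pi}\eta\big(x+2\sqrt t\,u_\vartheta\big)\,u_\vartheta\,d\vartheta,\qquad u_\vartheta=(\cos\vartheta,\sin\vartheta). $$
Given $\alpha$, the component of this integral in a fixed direction is largest when $\eta$ is the indicator of an arc of angle $2\pi\alpha$ centered on that direction. It then equals $2\sin\pi\alpha$. Let $f(t)=t^{2m-1}e^{-t}/\Gamma(2m)$ be the density of $T$. As $t^{-1/2}f(t)$ is integrable, we may differentiate (\ref{eq:rep}) to get
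\begin{equation}
\|\nabla P(x)\|\le\int_0^\infty\beta'(q)\,\frac{\sin\pi\alpha}\pi\,t^{-1/2}f(t)\,dt.
\label{eq:gradient}
\end{equation}

Apply Lemma~\ref{lemma:sine}, weakening its coefficient $\frac12$ to $\frac1{2m}$, and substitute $\alpha=q+tq'$:
$$ \frac{\sin\pi\alpha}\pi\le tq'(1-2q)+\Big(2-\frac1{2m}\Big)q(1-q). $$
Define $\Psi(q)=\int_0^q(1-2s)\beta'(s)\,ds$. Because $\beta'(q)$ is proportional to $(q(1-q))^{m-1}$, we have $m\Psi(q)=q(1-q)\beta'(q)$. So (\ref{eq:gradient}) gives
$$ \|\nabla P(x)\|\le\int_0^\infty\Big[t^{1/2}\frac d{dt}\Psi(q(t))+\Big(2m-\frac12\Big)t^{-1/2}\Psi(q(t))\Big]f(t)\,dt. $$
Integrate the first term by parts. The boundary terms vanish, and
$$ \big(t^{1/2}f(t)\big)'=\Big(\Big(2m-\frac12\Big)t^{-1/2}-t^{1/2}\Big)f(t). $$
The terms in $t^{-1/2}$ cancel, leaving
$$ \|\nabla P(x)\|\le\int_0^\infty t^{1/2}\Psi(q(t))f(t)\,dt=\E\big[\Sigma\,1(Q\le q(T))\big], $$
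in the notation of Lemma~\ref{lemma:convex}. The event $\{Q\le q(T)\}$ has probability $\E\beta(q(T))=P(x)$. That lemma yields $\|\nabla P\|\le\varphi(\Phi^{-1}(P))$, as required.
\end{proof}

The next lemma is a local form of the theorem. Its last step is the triangle inequality that also underlies the asymptotic Cover--Hart bound; see \cite{G12}.

\begin{Lem}
For any $z\in\R^2$, let $\bar\eta(z)=\E\,\eta(z+\xi)$. Then $\bar\eta(z)(1-\bar\eta(z))\le\E\,e_k(z+\xi)$.
\label{lemma:local}
\end{Lem}
\begin{proof}
The Gaussian isoperimetric inequality \cite{B75,ST78} states that the $r$-neighborhood of a set of standard Gaussian measure $\Phi(s)$ has measure at least $\Phi(s+r)$. Let $F$ be the distribution function of $\Phi^{-1}(P(z+\xi))$. By Lemma~\ref{lemma:probit}, $\Phi^{-1}(F(s+r))\ge\Phi^{-1}(F(s))+r$ for $r\ge0$. So the quantile map $\psi=F^{-1}\circ\Phi$ is nondecreasing and $1$-Lipschitz, and $P(z+\xi)$ has the law of $\Phi(\psi(N))$.

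Choose $s_o$ with $\Pr(N>s_o)=\bar\eta(z)$. By (\ref{eq:pointwise}), with all functions evaluated at $z+\xi$,
$$ \E e_k=\bar\eta(z)+\E P-2\E[\eta P]. $$
Among $[0,1]$-valued variables of given mean, the correlation with $P$ is largest for the indicator of the top quantiles of $P$. Thus $\E[\eta P]\le\E[1(N>s_o)\Phi(\psi(N))]$, and
$$ \E e_k\ \ge\ \E\big|1(N>s_o)-\Phi(\psi(N))\big|. $$
Let $s_1=s_o-\psi(s_o)$. Then $\psi(N)\le N-s_1$ when $N>s_o$, and $\psi(N)\ge N-s_1$ when $N\le s_o$. Therefore
$$ \E e_k\ \ge\ \E\big|1(N>s_o)-\Phi(N-s_1)\big|=\Pr\big(1(N>s_o)\ne1(N+N'>s_1)\big). $$
The same bound holds with $N$ and $N'$ exchanged. Adding the two,
$$ 2\E e_k\ \ge\ \Pr\big(1(N>s_o)\ne1(N'>s_o)\big)=2\bar\eta(z)(1-\bar\eta(z)). \qedhere $$
\end{proof}

Now $2\bar\eta(z)(1-\bar\eta(z))$ is the probability that independent labels drawn at $z+\xi$ and $z+\xi'$ differ. Since $\xi'-\xi$ is distributed as the displacement to the nearest neighbor, Fubini's theorem and translation invariance give
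$$ \int e_1(x)\,dx=\int2\bar\eta(z)(1-\bar\eta(z))\,dz\le2\int\E\,e_k(z+\xi)\,dz=2\int e_k(x)\,dx. $$
This is valid over the whole plane, and over a period cell when $\eta$ is periodic.

\subsubsection*{The line}

Take $\lambda=1/2$. The $k$ nearest neighbors of $x$, in random order, have joint density $(2^kk!)^{-1}\exp(-\max_i|z_i-x|)$. Replacing $x$ by $y$ changes this density by a factor of at most $e^{|x-y|}$, and so the same is true of both $P$ and $1-P$. Hence $P$ is Lipschitz and $|P'|\le\min(P,1-P)$ almost everywhere. The function $H=P-P'$ therefore takes values in $[0,1]$. For a standard exponential variable $\xi$,
$$ \E H(x+\xi)=-\int_0^\infty\frac d{ds}\big(P(x+s)e^{-s}\big)\,ds=P(x). $$

Let $\xi,\xi'$ be independent standard exponentials. Then $\xi'-\xi$ has density $\frac12e^{-|s|}$, which is again that of the displacement to the nearest neighbor. Fix $z\in\R$. Given $\xi$ and $\xi'$, independently draw labels $Y,Y'$ at $z+\xi$ and $z+\xi'$, and a bit $V$ with mean $H(z+\xi+\xi')$. Then
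$$ \Pr(Y\ne Y')\le\Pr(Y\ne V)+\Pr(Y'\ne V)=2\,\E\,e_k(z+\xi). $$
Integrating over $z$ gives the result.

\subsubsection*{Optimality of the factor}

Let $\eta$ be the indicator of a ball of volume $\epsilon$. The displacement to the nearest neighbor has a symmetric density bounded by $\lambda$, so $\int e_1\ge2\epsilon-2\lambda\epsilon^2$. For $k\ge3$ we have $\beta_k(q)\le k^2q^2$. The average $\eta(B_t(x))$ is at most $\lambda\epsilon/t$, and its integral over $x$ is $\epsilon$. Since $\E T^{-1}=1/k$,
$$ \int e_k\ \le\ \epsilon+\int P\ \le\ \epsilon+k\lambda\epsilon^2. $$
So the ratio of the two integrals tends to $2$ as $\epsilon\to0$.

\subsection{Proof of Corollary~\ref{cor:iid}}

By Theorem~\ref{thm:ratio}(a), we may assume that $n$ is large and $(k\log n)/n$ is small. Extend $\eta$ periodically to the plane. For $j\in\{1,k\}$, let $\bar R_j$ be the integral of $e_j$ over the unit square, in the Poisson model with $\lambda=n$.

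In each model, condition on the area $p$ of the ball that reaches the $(j+1)$st neighbor. Its density is proportional to $p^j(1-p)^{n-j-1}$ on the torus, and to $p^je^{-np}$ in the Poisson model. For $p\le1/2$, the two conditional risks are equal, by (\ref{eq:rep}). For every $p$, both are at most $3\gamma$, where $\gamma$ is as in (\ref{eq:floor}). This is because $\beta_j(q)\le2q$ and $1-\beta_j(q)\le2(1-q)$, and averaging over balls preserves the mean of $\eta$.

Let $\Delta=C_1(\sqrt{k\log n}+\log n)$ and $I=\{p>0\ |\ |np-j-1|\le\Delta\}$. For a large absolute constant $C_1$, Bernstein's inequality shows that $I$ has probability at least $1-1/n$ in both models. Our assumptions ensure that $I\subset(0,1/2]$ and that $\Delta^2/n$ is small. The logarithm of the ratio of the two densities has derivative $(j+1-np)/(1-p)$, so it varies by at most $4\Delta^2/n$ over $I$. The ratio is therefore $1+O(\Delta^2/n)$ throughout $I$, and
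$$ R_{n,j}=\big(1+O(\Delta^2/n)\big)\bar R_j+O(\gamma/n). $$
Theorem~\ref{thm:two} gives $\bar R_1\le2\bar R_k$, and so
$$ R_{n,1}\le\big(2+C\Delta^2/n\big)R_{n,k}+C\gamma/n. $$
Finally, $\gamma\le C\sqrt n\,R_{n,k}$ by Theorem~\ref{thm:general} and (\ref{eq:floor}), and $\Delta^2/n\le C(n^{-1/2}+(k\log n)/n)$. This proves the corollary.

\end{document}
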